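# Matrix-Free Convexification of Quadratic Models: Algorithms and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive augmented Lagrangian line search method of Curtis, Gould, Jiang, and Robinson replaces the curvature term $s^THs$ of its model by $\max\{s^THs,0\}$. For an $n\times n$ matrix with $\|H\|\le1$, the new term costs one matrix-vector product, lies between $0$ and $\|s\|^2$, and is exact when $H\succeq0$. However, it is not convex when $H$ is indefinite. We determine how much better any measurable rule obeying the same two bounds can do with $k$ products per evaluation. No deterministic exact rule with $k<n$ is any closer to convex in the worst case. For randomized exact rules that succeed with probability $9/10$, the least nonconvexity is of order $\min\{k,\ln n\}^2/k^2$. If convexity is enforced instead of exactness, the least error on positive semidefinite matrices is of order $1/(k\ln k)$ for deterministic rules and $\min\{k,\ln n\}/(k^2\ln k)$ for randomized rules. These three rates are tight up to absolute constants whenever $n$ exceeds a fixed power of $k\ge2$.

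**AMS Subject Classification:** 41A10, 65F60, 65K05, 68Q17, 90C06, 90C30

## 1. Introduction

Augmented Lagrangian (AL) methods suit very large problems because they need derivative matrices only through products with vectors. Curtis, Jiang, and Robinson [5] proposed an AL trust region method that steers its penalty parameter during the step computation. Curtis, Gould, Jiang, and Robinson [4] then developed a line search counterpart. Its distinguishing ingredient is a convexified model, in which the curvature term $s^THs$ becomes
$$\psi_H(s)=\max\{s^THs,0\}.\tag{1.1}$$
This choice is matrix-free, gives descent directions, preserves Cauchy decrease, and leaves a convex model unchanged. It does not make an indefinite model convex, and the resulting bound-constrained subproblem remains NP-hard. We ask whether more products can buy convexity without giving up the other properties.

There are several standard ways to convexify a quadratic. Modified factorizations [8] need the entries of $H$. Replacing negative eigenvalues by zero can be imitated with a polynomial of degree $k$, with an error of order $1/k$ by Bernstein's theorem on approximating $|x|$ [2]. One may also shift $H$ by a Lanczos estimate of its least eigenvalue (see, e.g., [9]), with an error bound of order $(\ln n/k)^2$ [10].

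The closest lower bounds we know concern extreme eigenvectors and low-rank approximation [1, 16], testing semidefiniteness [13], and spectral sums and linear systems [3, 6]. In each case the algorithm must compute a prescribed feature of the matrix. A convexification has no prescribed value when $H$ is indefinite, need not be quadratic, and need not detect negative curvature. It is constrained instead by inequalities between its values at different points.

We make two contributions. First, we construct convex quadratic models whose errors improve on the two bounds above, by factors of order $\ln k$ and $\ln n\ln k$, respectively. Second, we prove lower bounds for arbitrary nonlinear rules. They show that our models are optimal up to constants, and that (1.1) is optimal among deterministic exact rules with fewer than $n$ products. The table gives the optimal orders for $\|H\|\le1$. Its upper left entry is exact for all $1\le k<n$, and the others assume that $n$ exceeds a fixed power of $k\ge2$.

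| | Exact when $H\succeq0$: least nonconvexity | Convex: least error when $H\succeq0$ |
|---|---|---|
| Deterministic | $1$ | $\dfrac{1}{k\ln k}$ |
| Randomized | $\dfrac{\min\{k,\ln n\}^2}{k^2}$ | $\dfrac{\min\{k,\ln n\}}{k^2\ln k}$ |

In §2 we define the problem, describe our algorithm, and state the results. We conclude in §3. The upper and lower bounds are proved in Appendices A and B.

*Notation.* Norms are Euclidean or spectral unless marked as Frobenius. We write $\lambda_+=\max\{\lambda,0\}$, and $H_+$ for the corresponding function of a symmetric matrix. The Chebyshev polynomial of degree $j$ is $T_j$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

## 2. Matrix-Free Convexification

### 2.1 Preliminaries

In [4], a search direction approximately minimizes $g^Ts+\frac12\psi_H(s)$ subject to bounds and a trust region. Here $g$ is the AL gradient and
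$$H=\mu\nabla^2_{xx}\ell+J^TJ,$$
where $\mu$ is the penalty parameter, $\ell$ is the Lagrangian, and $J$ is the constraint Jacobian.

To see that (1.1) leaves this subproblem hard, take $s=(a,w)$ with $w\ge0$, radius $2$, $g=-e_1$, and $H=\operatorname{diag}(1,M)$. The minimum equals $-\frac12$ if $M$ is copositive and is smaller otherwise. Deciding between these cases is NP-hard [12].

We assume that a bound $\Omega\ge\|H\|$ is known, and divide $H$ by it. The scaled matrix belongs to
$$\mathcal H_\nu=\{H=H^T\in\mathbb R^{n\times n}:-\nu I\preceq H\preceq I\},\qquad 0<\nu\le1.$$
One can always take $\nu=1$. Since $J^TJ\succeq0$, a known bound $L\ge\|\nabla^2_{xx}\ell\|$ permits $\nu=\min\{1,\mu L/\Omega\}$.

**Definition 2.1.** A *rule of cost $k$* receives $s\in\mathbb R^n$ and a random seed, forms at most $k$ adaptively chosen products $Hv$, and returns a number $\psi_H(s)$. Its operations are Borel measurable and otherwise unrestricted, and they may depend on $n$, $k$, and $\nu$. The same seed is used for every $s$.

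The rule has *defect* $\rho$ and *error* $\varepsilon$ if, for each $H\in\mathcal H_\nu$, the following hold together with probability at least $9/10$:

- (a) $0\le\psi_H(s)\le\|s\|^2$ for all $s$;
- (b) $\psi_H+\rho\|\cdot\|^2$ is convex;
- (c) if $H\succeq0$, then $|\psi_H(s)-s^THs|\le\varepsilon\|s\|^2$ for all $s$.

A *deterministic* rule has no seed, so these properties always hold for it. A rule is *exact* if $\varepsilon=0$ and *convex* if $\rho=0$.

Work that does not depend on $s$, such as estimating an eigenvalue, is allowed and is counted in $k$. The two inequalities in (a) give descent and Cauchy decrease in [4, Appendix A]. Rule (1.1) is exact and has cost $1$ and defect $\nu$, since adding $\nu\|s\|^2$ to it gives a maximum of two convex functions.

### 2.2 Algorithm description

Our algorithm uses a polynomial $p_{d,\tau}$ of degree at most $d$, constructed in Lemma A.1. It lies between $\lambda_+$ and $1$ on $[-\tau,1]$ and is close to $\lambda$ on $[0,1]$. It is allowed to rise well above $\lambda_+$ just to the left of the origin, and this freedom gains the factor $\ln k$. A Lanczos phase, when it is used, shortens the negative interval on which the polynomial must be controlled.

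**Algorithm 1. Matrix-free convexification**

1. Set $\sigma\gets0$, $\tau\gets\nu$, and $d\gets k$.
2. If randomization is allowed and $k\sqrt\nu>20\ln n$, run $\lfloor k/2\rfloor$ Lanczos steps from a uniformly random unit vector. With $\theta$ the least Ritz value, set $\sigma\gets\max\{0,-\theta\}$, $\tau\gets(20\ln n/k)^2$, and $d\gets\lceil k/2\rceil$.
3. Define $\widetilde H=(H+\sigma I)/(1+\sigma)$.
4. *Exact variant:* return $\max\{s^T\widetilde Hs,0\}$.
5. *Convex variant:* return $s^TBs$, where $B=p_{d,\tau}(\widetilde H)$.

The matrix $B$ is never formed. A product with it costs at most $d$ products with $H$.

### 2.3 Upper and lower bounds

Our first result shows that (1.1) cannot be improved deterministically until the whole matrix can be read.

**Theorem 2.2.** *Let $1\le k<n$ and $0<\nu\le1$. Every deterministic exact rule of cost $k$ has defect at least $\nu$.*

With $n$ products one can return $s^TH_+s$, which is exact and convex. The least defect therefore drops from $\nu$ to $0$ precisely at $k=n$.

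For the remaining results, define
$$\Lambda=\begin{cases}k\sqrt\nu&\text{for deterministic rules,}\\ \min\{k\sqrt\nu,\ln n\}&\text{for randomized rules.}\end{cases}$$

**Theorem 2.3.** *Let $k,n\ge2$ and $0<\nu\le1$. Algorithm 1 has cost $k$, and:*

- *(i) its exact variant is an exact rule with defect at most $C\Lambda^2/k^2$;*
- *(ii) its convex variant is a convex rule with error at most $\dfrac{C}{k^2}\Big(1+\dfrac{\Lambda}{\ln k}\Big)$.*

**Theorem 2.4.** *There are absolute constants $c,C>0$ such that, whenever $k\ge2$, $k^{-2}\le\nu\le1$, and $n\ge k^C$:*

- *(i) every exact rule of cost $k$ has defect at least $c\Lambda^2/k^2$;*
- *(ii) every convex rule of cost $k$ has error at least $\dfrac{c}{k^2}\Big(1+\dfrac{\Lambda}{\ln k}\Big)$.*

*Both statements remain true if (a) is relaxed to $0\le\psi_H(s)\le k\|s\|^2$.*

Exactness and convexity thus have different prices. Take $\nu=1$. In the range of Theorem 2.4, an exact rule needs on the order of $\ln n/\sqrt\rho$ products to reach a small defect $\rho$, so the Lanczos shift is optimal. A convex rule reaches a small error $\varepsilon$ with $O(1/(\varepsilon\ln(1/\varepsilon)))$ products in every dimension, without searching for negative curvature.

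Some upper bound on $\psi_H$ is needed in Theorem 2.4(ii). The polynomial $\lambda+(1+T_k(1-2\lambda))/(2k^2)$ is nonnegative on $[-1,1]$ and has error at most $k^{-2}$ on $[0,1]$. Its value at $-1$, however, is exponential in $k$, so the guaranteed Cauchy decrease would be exponentially small.

Besides (a), the steering analysis in [4] needs the curvature term to tend to $\|Js\|^2$ as $\mu\to0$. The convex variant has this property when $\nu=\min\{1,\mu L/\Omega\}$. Indeed, for small $\nu$ its polynomial is $(\lambda+\nu)/(1+\nu)$, which gives $\|B-H\|\le\nu$.

## 3. Conclusion

The one-product rule of [4] has the least worst-case defect of any deterministic exact rule with fewer than $n$ products. To do better, one must randomize or accept an error on convex models. Theorems 2.3 and 2.4 give the optimal return on either concession, and on both together, when the dimension is polynomially large.

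Our lower bounds count products with $H$. They do not address whether separate access to $J$ and $\nabla^2_{xx}\ell$ helps when $\nu$ is small. We have not optimized the exponent in $n\ge k^C$, which is large in our proof, and we make no claim about the practical performance of Algorithm 1.

## Appendix A. Upper Bounds

### A.1 Preliminary results

We use $|T_j|\le1$ on $[-1,1]$ and
$$1+j^2x\le T_j(1+x)\le\cosh(j\sqrt{2x})\qquad(x\ge0).\tag{A.1}$$
We also use Jackson's theorem [7]: every $f\in C^2[-1,1]$ is within $C\|f''\|_\infty/m^2$ of a polynomial of degree at most $m\ge2$.

**Lemma A.1.** *For every integer $d\ge2$ and $\tau\in(0,1]$, there is a polynomial $p=p_{d,\tau}$ of degree at most $d$ such that $\lambda_+\le p(\lambda)\le1$ on $[-\tau,1]$ and*
$$p(\lambda)-\lambda\le C\Big(\frac1{d^2}+\frac{\sqrt\tau}{d\ln d}\Big)\quad\text{on }[0,1].$$

*Proof.* Let $C_0\ge32$ be a large absolute constant. If $d\sqrt\tau\le C_0$, take $p=(\lambda+\tau)/(1+\tau)$, whose error is at most $\tau\le C_0^2/d^2$. Otherwise set
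$$l=\max\Big\{1,\Big\lfloor\frac1{2\sqrt\tau}\Big\rfloor\Big\},\quad m=\Big\lfloor\frac{d-1}{2l}\Big\rfloor,\quad h=\min\{m,\tfrac12\ln(ml)\},\quad a=\frac hm.$$
Then $1/4\le l\sqrt\tau\le1$, $ml\ge d/4$, $m\ge C_0/4$, $h\ge1$, and $a\le1$.

We first construct two polynomials on $[-1,1]$. The first is a Chebyshev polynomial for two intervals, shifted and scaled:
$$R_1(y)=\frac2{mh}\Big(1+T_m\big(1-y(y+a)\big)\Big).$$
The argument of $T_m$ lies in $[-1,1+a^2/4]$, and it lies in $[-1,1]$ when $y\ge0$. By (A.1), $0\le R_1\le4e^h/(mh)$ on $[-1,1]$, and $R_1\le4/(mh)$ on $[0,1]$. For $0\le x\le a/2$, (A.1) also gives
$$R_1(-x)\ge\frac{2}{mh}\,m^2x(a-x)\ge x.$$

For the second, fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1/2,\infty)$. Define $f=0$ on $[0,1]$ and $f(-x)=\chi(x/a)\,x/(1+x)$ for $x\in[0,1]$. Then $0\le f\le1/2$ and $\|f''\|_\infty\le C/a$. Adding a constant to a Jackson approximant gives a polynomial $R_2$ of degree at most $m$ with $f\le R_2\le f+C/(mh)$.

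The sum $R=R_1+R_2$ satisfies
$$0\le R\le\frac12+\frac{Ce^h}{mh}\ \text{ on }[-1,1],\qquad R\le\frac C{mh}\ \text{ on }[0,1],\qquad R(-x)\ge\frac x{1+x}\ \text{ for }x\in[0,1].$$

Now let $\phi(\lambda)=(1-T_l(1-2\lambda))/2$. This polynomial maps $[0,1]$ into itself. For $0\le x\le\tau$ we have $l^2x\le-\phi(-x)\le1$. This is immediate if $l=1$, and otherwise follows from (A.1) and $2l\sqrt\tau\le1$. Define
$$r(\lambda)=\frac{2R(\phi(\lambda))}{1+l^2},\qquad p(\lambda)=\lambda+(1-\lambda)r(\lambda).$$
The degree of $p$ is at most $2ml+1\le d$.

Since $e^h\le\sqrt{ml}$, we have $0\le r\le\frac12+C/\sqrt m\le1$ on $[-\tau,1]$ once $C_0$ is large enough. Hence $\lambda\le p\le1$ there. For $0\le x\le\tau$,
$$r(-x)\ge\frac2{1+l^2}\cdot\frac{l^2x}{1+l^2x}\ge\frac x{1+x},$$
where the last step follows from $(l^2-1)(1-l^2x)\ge0$. Thus $p(-x)\ge0$. Finally, on $[0,1]$,
$$p(\lambda)-\lambda\le\frac C{l^2mh}\le\frac C{(ml)^2}+\frac C{l\,(ml)\ln(ml)}.$$
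The claim follows from $ml\ge d/4$ and $1/l\le4\sqrt\tau$. ∎

### A.2 Proof of the upper bounds

*Proof of Theorem 2.3.* We use the following bound from [10, Theorem 4.2]. After $j$ Lanczos steps on a positive definite matrix from a uniformly random start, the relative error in the largest eigenvalue exceeds $\eta$ with probability at most $1.648\sqrt n\,e^{-\sqrt\eta(2j-1)}$.

Suppose that the Lanczos phase runs. Apply this bound to $2I-H$ with $\eta=\tau/3$ and $2j-1\ge k/2$. It gives $\theta\le\lambda_{\min}(H)+\tau$ with probability at least $9/10$, in which case the spectrum of $\widetilde H$ lies in $[-\tau,1]$. If the phase is skipped, the same inclusion always holds.

In both cases $\sqrt\tau\le20\Lambda/k$. Moreover, $\widetilde H=H$ when $H\succeq0$, because Ritz values are then nonnegative. The exact variant is therefore exact, satisfies (a), and has defect $\tau$. This proves (i). Part (ii) follows from Lemma A.1, since $d\ge\max\{2,k/2\}$. ∎

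## Appendix B. Lower Bounds

### B.1 Preliminary results

The first lemma explains why exactness is expensive.

**Lemma B.1.** *Suppose that $\psi(s)=s^THs$ on a set of positive Lebesgue measure and that $\psi+\rho\|\cdot\|^2$ is convex. Then $\rho\ge-\lambda_{\min}(H)$.*

*Proof.* Let $Z$ be a bounded subset of that set with positive measure, and let $u$ be a unit eigenvector for $\lambda_{\min}(H)$. Translation is continuous in $L^1$, so for small $t>0$ there is an $s$ with $s,s\pm tu\in Z$. The second difference of $\psi+\rho\|\cdot\|^2$ at these points is $2t^2(\lambda_{\min}(H)+\rho)$, and it must be nonnegative. ∎

The second lemma is the counterpart of Lemma A.1.

**Lemma B.2.** *Let $0<\tau\le1$ and $\beta\ge1$. Suppose that a polynomial $r$ of degree at most $d$ satisfies $|r|\le1$ on $[0,1]$ and $|r|\le e^\beta$ on $[-\tau,0]$. Then*
$$|r(-x)|\le e\quad\text{for}\quad0\le x\le\frac1{24}\Big(\frac1{d^2}+\frac{\sqrt\tau}{d\beta}\Big).$$

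*Proof.* If $\beta>d\sqrt\tau/2$, then $x\le1/(8d^2)$. The extremal property of $T_d$ and (A.1) give $|r(-x)|\le T_d(1+2x)\le e$.

Otherwise $a:=\beta\sqrt\tau/d\le\tau/2$ and $x\le a/(16\beta^2)$. Bernstein's lemma [14] for the interval $[-\tau,1]$ gives
$$\ln|r(z)|\le\beta+d\,|\operatorname{Im}\vartheta(z)|,\qquad\vartheta(z)=\arccos\frac{2z-1+\tau}{1+\tau}.$$
On the disc $|z|\le a$ we have $|\vartheta'(z)|=|(z+\tau)(1-z)|^{-1/2}\le2/\sqrt\tau$, and $\vartheta(0)$ is real. Hence $\ln|r|\le3\beta$ on this disc.

Slit the disc along $[0,a]$, where $\ln|r|\le0$. The map $z\mapsto\sqrt{z/a}$ onto a half-disc shows that the circle has harmonic measure $\frac4\pi\arctan\sqrt{x/a}$ at $-x$. Since $\ln|r|$ is subharmonic,
$$\ln|r(-x)|\le\frac{12\beta}{\pi}\sqrt{x/a}\le1.\qquad∎$$

### B.2 Indistinguishable experiments

An *experiment of length $K$* involves a fixed symmetric matrix $D\in\mathbb R^{n\times n}$, a Haar-distributed orthogonal matrix $Q$, and an observer with an independent seed. The observer makes $K$ moves, whose types are fixed in advance.

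- At an *input move*, it receives $Qx$ for a prescribed vector $x$, called an input.
- At a *product move*, it chooses $v$ and receives $Hv$, where $H=QDQ^T$.

The *transcript* consists of the seed and all vectors sent and received.

Let $y_t$ be the input if move $t$ is an input move, and an independent standard Gaussian vector otherwise. Define
$$\Gamma_t=\big(y_i^TD^jy_l:\ i,l\le t,\ 0\le j\le2K\big).$$
The next lemma adapts the block Krylov reduction of Chewi et al. [3] to allow inputs. The use of moment matching and polynomial duality with that reduction also comes from [3]; see also [1, 6].

**Lemma B.3.** *If $n>K(K+1)$, then a transcript with the correct distribution can be generated from $\Gamma_K$ and independent randomness. The simulator does not otherwise depend on $D$ or the inputs, and it uses only $\Gamma_t$ to generate the first $t$ moves.*

*Proof.* We reveal $Q$ on increasing subspaces $S_t$, starting from $S_0=\{0\}$. At each stage, $Q$ is conditionally uniform among the orthogonal extensions of its revealed part.

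At an input move, put $S_t'=S_{t-1}+\operatorname{span}\{y_t\}$. At a product move, let $z$ be the normalized component of $v$ orthogonal to $QS_{t-1}$. If that component vanishes, choose a unit vector $z\perp QS_{t-1}$ by a fixed rule. Put $S_t'=S_{t-1}+\operatorname{span}\{Q^Tz\}$. In either case, reveal $Q$ on $S_t=S_t'+DS_t'$. This determines the vector that the observer receives.

Given the past, $Q^Tz$ is uniform on the unit sphere of $S_{t-1}^\perp$. We may therefore generate it as the normalized component of the Gaussian vector $y_t$ orthogonal to $S_{t-1}$. The images under $Q$ of all other new orthonormal basis vectors are uniform, subject to being orthonormal and orthogonal to the earlier images.

With this construction, $S_t'$ is spanned by the vectors $D^jy_i$ with $i\le t$ and $j\le t-i$. Likewise, $S_t$ is spanned by those with $i\le t$ and $j\le t-i+1$, so its dimension is at most $K(K+1)$. The inner products of these vectors are entries of $\Gamma_t$. Thus $\Gamma_t$ determines their Gram–Schmidt coefficients and the matrix of $D:S_t'\to S_t$ in the resulting bases. These data and the images of the basis vectors suffice to generate move $t$. ∎

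We next hide a small matrix inside a large one. Let $A$ be symmetric of order $n_0$, with spectrum in $[-\tau,1]$, where $\tau\le1$. Suppose that it has at most $h$ negative eigenvalues, counted with multiplicity. Let $t_0,\dots,t_{2K}$ be the zeros of $T_{2K+1}(1-2t)$. Let $E$ be a diagonal matrix of order $n-n_0$ whose entries are these numbers, repeated as equally as possible.

All inputs will lie in $\mathbb R^{n_0}\times\{0\}$. Each input $y$ other than the last lies in the span of the eigenvectors of $A$ with nonnegative eigenvalues. The last input is $x^+$ or $x^-$, where, for every earlier input $y$,
$$(x^+)^TA^jx^+=(x^-)^TA^jx^-\quad\text{and}\quad y^TA^jx^\pm=0\qquad(0\le j\le4K).\tag{B.1}$$
Experiments $+$ and $-$ use $D=A\oplus E$ and the last inputs $x^+$ and $x^-$, respectively. Experiment $0$ uses $D=A_+\oplus E$ and stops just before the last input.

**Lemma B.4.** *Let $n\ge(30n_0K)^8$. The three experiments can be coupled so that, with probability at least $\frac12e^{-6hK^2}$, experiments $+$ and $-$ have the same transcript and this transcript extends that of experiment $0$. If $32K\sqrt\tau\le\ln n$, the probability is at least $\frac12$.*

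*Proof.* By Lemma B.3, it suffices to couple the arrays $\Gamma_K$ and give the simulators the same randomness.

Let $q\le K$ be the number of product moves. Let $G\in\mathbb R^{n_0\times q}$ contain the first $n_0$ coordinates of the Gaussian vectors. By (B.1), there is an orthogonal matrix $O$ with $OA^jx^+=A^jx^-$ and $OA^jy=A^jy$ for all $j\le2K$ and all earlier inputs $y$. Use $G$ in experiments $0$ and $+$, and $OG$ in experiment $-$. Every entry of the arrays that involves an input then agrees across the experiments in which it occurs.

It remains to couple the entries involving two Gaussian vectors. Let $L_i$ be the Lagrange basis polynomials for the nodes $t_i$. For $j\le2K$, interpolation shows that these entries form the matrix
$$\sum_{i=0}^{2K}t_i^{\,j}(W_i+\Delta_i).$$
The $W_i$ are independent $q\times q$ Wishart matrices, independent of $G$, each with at least $n/(4K)$ degrees of freedom. In experiments $0$, $+$, and $-$, respectively,
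$$\Delta_i=G^TL_i(A_+)G,\qquad G^TL_i(A)G,\qquad G^TO^TL_i(A)OG.$$
Discrete orthogonality gives
$$L_i(t)=\frac1{2K+1}\Big(1+2\sum_{j=1}^{2K}T_j(1-2t_i)T_j(1-2t)\Big).$$
Hence $|L_i|\le2$ on $[0,1]$ and, by (A.1), $|L_i|\le2e^{4K\sqrt\tau}$ on $[-\tau,0]$.

Let $P$ project onto the sum of the negative spectral subspace of $A$ and its image under $O^T$. Its rank is at most $\min\{2h,n_0\}$. Consider the event
$$\mathcal E=\big\{\|(I-P)G\|_F^2\le n^{1/4}\big\}\cap\big\{e^{4K\sqrt\tau}\|PG\|_F^2\le n^{1/4}\big\}.$$
On $\mathcal E$, we have $\|\Delta_i\|\le6n^{1/4}$ in all three experiments.

The two conditions defining $\mathcal E$ are independent. The first has probability at least $29/30$ by Markov's inequality. So does the second if $32K\sqrt\tau\le\ln n$. In general, $\|PG\|_F^2$ is a sum of at most $K\min\{2h,n_0\}$ squares of independent standard Gaussians. The second condition holds if each has modulus at most $e^{-2K}$, which has probability at least $(e^{-3K})^{2hK}=e^{-6hK^2}$.

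We now bound the effect of shifting a $q\times q$ Wishart matrix $W$ with $N\ge2q+6$ degrees of freedom. Its density is proportional to $(\det W)^{(N-q-1)/2}e^{-\operatorname{tr}W/2}$, and is $C^2$ when extended by zero. Its Fisher information for translation in a symmetric direction $\Delta$ is
$$\mathcal I=\frac{N-q-1}2\,\mathbb E\operatorname{tr}\big((W^{-1}\Delta)^2\big)\le\frac{2q}N\|\Delta\|^2.$$
Here we used the identity [15]
$$\mathbb E\operatorname{tr}W^{-2}=\frac{q(N-1)}{(N-q)(N-q-1)(N-q-3)}.$$
Integrating the derivative of the density along the shift and applying Cauchy–Schwarz gives
$$d_{\rm TV}(W,W+\Delta)\le\tfrac12\sqrt{\mathcal I}\le\|\Delta\|\sqrt{K/N}.$$

Fix $G$ satisfying $\mathcal E$. The conditional laws of $(W_i+\Delta_i)_i$ in any two experiments then differ in total variation by at most
$$3K\cdot12n^{1/4}\cdot2Kn^{-1/2}\le\tfrac1{10}.$$
Couple experiments $0$ and $-$ maximally with experiment $+$. All three agree with probability at least $\frac45\Pr(\mathcal E)$, which gives both bounds. ∎

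### B.3 Proofs for exact rules

*Proof of Theorem 2.2.* Fix $s$ and $\eta\in(0,1/4]$. We may assume that the rule is defined on all symmetric matrices and that it queries orthonormal vectors $v_1,\dots,v_{n-1}$. Let $v_n$ complete the basis.

Draw $H$ from the Gaussian orthogonal ensemble. Given the first $i-1$ answers, the compression of $H$ to $\{v_1,\dots,v_{i-1}\}^\perp$ again has this distribution, by orthogonal invariance (an observation also used in [16]). Consider the event that $v_i^THv_i$ is within $\eta/(2n)$ of a prescribed number and that the component of $Hv_i$ orthogonal to $v_1,\dots,v_i$ has norm at most $\eta/(2n)$. Its conditional probability is a positive constant. Hence, with positive probability, the matrix of $H$ in the basis $(v_i)$ is within $\eta$ of
$$\operatorname{diag}(\tfrac12,\dots,\tfrac12,\eta-\nu).$$

On this event, $H\in\mathcal H_\nu$ and $\lambda_{\min}(H)\le2\eta-\nu$. Also, $0\preceq H+tv_nv_n^T\preceq I$ whenever $t+\eta-\nu\in[1/4,3/4]$. All of these matrices give the same answers as $H$, so exactness implies
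$$\psi_H(s)=s^THs+t(v_n^Ts)^2$$
for an interval of values of $t$. Therefore $v_n^Ts=0$ and $\psi_H(s)=s^THs$.

This holds with positive probability for every $s$. By Fubini's theorem, some $H\in\mathcal H_\nu$ with $\lambda_{\min}(H)\le2\eta-\nu$ satisfies $\psi_H(s)=s^THs$ on a set of positive measure. Lemma B.1 gives $\rho\ge\nu-2\eta$, and we let $\eta\to0$. ∎

*Proof of Theorem 2.4(i).* Theorem 2.2 covers deterministic rules. For a randomized rule, put $K=k+2$, $\tau=(\Lambda/(32K))^2$, and $A=(-\tau)$. The observer draws a Gaussian vector $s$, evaluates $\psi_H(s)$, and uses one more product to test whether $\psi_H(s)=s^THs$. Its last move is the dummy input $x^\pm=0$.

The test succeeds with probability at least $9/10$ in experiment $0$. By Lemma B.4, it succeeds with probability at least $2/5$ in experiment $+$. Thus, with probability at least $2/5$ over $Q$ and the rule's seed, equality holds on a set of vectors $s$ of positive measure. Property (b) fails with probability at most $1/10$, so for some $Q$ and seed both hypotheses of Lemma B.1 hold. It follows that $\rho\ge\tau\ge\Lambda^2/(64k)^2$. ∎

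### B.4 Proof for convex rules

We construct two vectors that the rule cannot distinguish, although convexity forces different values at them.

We use the following concentration inequality [11, Theorem 5.17]. Let $R$ be Haar distributed on a product of copies of $SO(M)$, and let $F$ be $\kappa$-Lipschitz in the Frobenius norm. Then
$$\Pr\big(|F(R)-\mathbb EF(R)|\ge t\big)\le2\exp\Big(-\frac{(M-2)t^2}{24\kappa^2}\Big).\tag{B.2}$$

*Proof of Theorem 2.4(ii).* Set
$$K=6k+3,\qquad d=4K,\qquad\tau=\Big(\frac\Lambda{32K}\Big)^2,\qquad\varepsilon=\frac{c_0}{k^2}\Big(1+\frac\Lambda{\ln k}\Big),$$
where $c_0$ is a small absolute constant. Then $\tau\le\nu$ and $\Lambda\ge1$, and we may assume that $14\varepsilon\le\tau$.

Suppose that a convex rule of cost $k$ has error at most $\varepsilon$, with (a) relaxed to $0\le\psi_H(s)\le k\|s\|^2$. Replacing it by $(\psi_H(s)+\psi_H(-s))/2$ makes it even, preserves these properties, and raises the cost to $2k$. Its failure probability is at most $\delta$, where $\delta=0$ in the deterministic case and $\delta=1/10$ otherwise.

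**Step 1: a polynomial obstruction.** Define
$$b_-(\lambda)=\lambda_+-2\varepsilon,\qquad b_+(\lambda)=\lambda_++4\varepsilon+\frac{2k}\varepsilon\mathbf 1_{\{\lambda<0\}}.$$
We claim that no polynomial $p$ of degree at most $d$ satisfies $b_-\le p\le b_+$ on $[-\tau,1]$.

If one did, then $r=(p-\lambda)/(4\varepsilon)$ would satisfy $r(-14\varepsilon)\ge3$. It would also satisfy the hypotheses of Lemma B.2 with
$$\beta=\ln(2k/\varepsilon^2)\le\big(6+3\ln(1/c_0)\big)\ln k.$$
The upper endpoint for $x$ in that lemma is then at least
$$\frac{c}{6+3\ln(1/c_0)}\cdot\frac1{k^2}\Big(1+\frac\Lambda{\ln k}\Big),$$
with $c$ independent of $c_0$. For small $c_0$ this exceeds $14\varepsilon$. The lemma gives $r(-14\varepsilon)\le e<3$, proving the claim.

**Step 2: matching moments.** Each $\lambda$ imposes a closed convex constraint on the $d+1$ coefficients of $p$. The constraints at any $d+1$ distinct points define a compact set. By compactness and Helly's theorem, the constraints at some $d+2$ points $\lambda_i\in[-\tau,1]$ are already inconsistent.

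Strictly separate the subspace of vectors $(p(\lambda_i))_i$ from the box $\prod_i[b_-(\lambda_i),b_+(\lambda_i)]$. Write the separating vector as $w^+-w^-$, its positive part minus its negative part. After scaling,
$$\sum_iw_i^\pm=1,\qquad\sum_iw_i^+\lambda_i^j=\sum_iw_i^-\lambda_i^j\quad(0\le j\le d),\tag{B.3}$$
and
$$\gamma:=\sum_iw_i^+b_-(\lambda_i)>\sum_iw_i^-b_+(\lambda_i).\tag{B.4}$$

**Step 3: the experiments.** Let $M\ge4$ be chosen below. Let $A$ be diagonal, with each nonnegative $\lambda_i$ repeated $M$ times and each negative $\lambda_i$ appearing once. Denote the corresponding basis vectors by $e_{i1},\dots,e_{iM}$ and by $e_i$. For $j=1,2$, define
$$u_j^\pm=\sum_{\lambda_i\ge0}\sqrt{w_i^\pm}\,e_{ij},\qquad a^\pm=\sum_{\lambda_i<0}\sqrt{w_i^\pm}\,e_i,\qquad\alpha^\pm=\sum_iw_i^\pm(\lambda_i)_+.$$
The three inputs, in order, are
$$u_1^+,\qquad(1+\varepsilon)u_1^-,\qquad x^\pm=u_2^\pm+a^\pm.$$
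After each input move, the observer evaluates the rule at the vector it received, always with the same seed. Call the values $Y_1,Y_2,Y_3$. This takes $K$ moves. Condition (B.1) follows from (B.3) and disjointness of supports, and we may take $h=d+2$.

In experiment $0$ the matrix is positive semidefinite. With probability at least $1-\delta$, therefore,
$$Y_1\ge\alpha^+-\varepsilon\quad\text{and}\quad Y_2\le(1+\varepsilon)^2(\alpha^-+\varepsilon).\tag{B.5}$$

**Step 4: consequences of convexity.** In experiments $\pm$, replace $Q$ by $QR$. Here $R$ acts by independent Haar rotations on the $M$-dimensional blocks of $A$, and as the identity elsewhere. This changes neither $H$ nor the law of the experiment.

Condition on $Q$ and on a seed for which the rule succeeds. The function $f(y)=\psi_H(Qy)$ is even and convex, with $0\le f(y)\le k\|y\|^2$. It lies between $0$ and $16k$ on the ball of radius $4$, so it is $8k$-Lipschitz on the ball of radius $2$. Each $Y_j$ is thus a $16k$-Lipschitz function of $R$. By (B.2), it is within $\varepsilon/2$ of its conditional mean, except with probability at most
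$$\xi=2\exp(-cM\varepsilon^2/k^2).$$

In experiment $+$, the vector $X=Ru_2^+$ has the same law as $-X$ and as $Ru_1^+$. Evenness and convexity give
$$\mathbb EY_3=\tfrac12\mathbb E\big[f(X+a^+)+f(X-a^+)\big]\ge\mathbb Ef(X)=\mathbb EY_1.$$
Except with probability $\delta+2\xi$, condition (B.5) therefore implies
$$Y_3\ge Y_1-\varepsilon\ge\alpha^+-2\varepsilon=\gamma.\tag{B.6}$$

In experiment $-$, let $X=Ru_2^-$, which has the same law as $Ru_1^-$. Convexity gives
$$f(X+a^-)\le\frac{f((1+\varepsilon)X)}{1+\varepsilon}+\frac\varepsilon{1+\varepsilon}f\Big(\frac{1+\varepsilon}\varepsilon a^-\Big).$$
Thus $\mathbb EY_3\le\mathbb EY_2/(1+\varepsilon)+(2k/\varepsilon)\|a^-\|^2$. Except with probability $\delta+2\xi$, condition (B.5) implies
$$Y_3\le\frac{Y_2}{1+\varepsilon}+\varepsilon+\frac{2k}\varepsilon\|a^-\|^2\le\alpha^-+4\varepsilon+\frac{2k}\varepsilon\|a^-\|^2<\gamma,\tag{B.7}$$
where the last inequality is (B.4).

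**Step 5: the contradiction.** Couple the experiments by Lemma B.4. When their transcripts agree, $Y_1$ and $Y_2$ are common to all three, and $Y_3$ is common to experiments $+$ and $-$. Since (B.6) and (B.7) are incompatible, one of the exceptional events must then occur. The probability of agreement is therefore at most $3\delta+4\xi$.

We have $\varepsilon\ge c_0/k^2$ and $hK^2=O(k^3)$. We can thus choose $M=O(k^9)$ so that $4\xi<\frac15e^{-6hK^2}$. Since $n_0\le(d+2)M$, the dimension requirement of Lemma B.4 follows from $n\ge k^C$ for a sufficiently large absolute constant $C$.

For a deterministic rule, $\delta=0$, whereas the probability of agreement is at least $\frac12e^{-6hK^2}>4\xi$. For a randomized rule, $32K\sqrt\tau=\Lambda\le\ln n$, so the probability of agreement is at least $\frac12>\frac3{10}+4\xi$. Both cases are contradictory, which completes the proof. ∎
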